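\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Blind compression and quantum Kolmogorov complexity]{Blind compression of states of low prefix-free quantum Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many qubits are needed to send one copy of an unknown $n$-qubit state whose prefix-free quantum Kolmogorov complexity ($QK$) is at most $m$? We answer this as a function of the program lengths $a$ of the encoder and $b$ of the decoder. The error is a small fixed constant, running time is unrestricted, the parties share no randomness or entanglement, and $m$ is at least a constant times $\log n$. Put $s=\min\{n,\max\{m,2m-b\}\}$. Up to $O(\log n)$ changes in the parameters, the optimal message length is $s$ if $a\geq m$, is $(n+s)/2$ if $m-b\leq a<m$, and is $n$ if $a+b<m$.

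In particular, fixed algorithms need $m$, $\min\{2m,n\}$, $(n+m)/2$ or $n$ qubits, up to $O(\log n)$, according as the halting problem is available to both parties, to the encoder only, to the decoder only, or to neither. For classical strings the answer is $m$ in all four cases.
\end{abstract}

\tableofcontents

\section{Introduction and Overview}

The prefix-free Kolmogorov complexity $K$ of a string is a length to which the string can really be compressed. An encoder holding $x$, and promised that $K(x)\leq m$, searches for a program of length at most $m$ and sends it. Bauwens and Zimand \cite{BZ} showed that the encoder can even run in probabilistic polynomial time, at the price of a polylogarithmic overhead.

Quantum versions of Kolmogorov complexity have been based on qubit programs \cite{BDL,Mu}, on classical descriptions \cite{Vi}, and on a universal semi-density matrix \cite{Ga}. A low value of any of these measures does not say that someone holding a single copy of the state can produce a short description of it. That task is \emph{blind} compression, the subject of Schumacher's theorem \cite{Sch}. Universal blind schemes are known for i.i.d.\ sources of bounded entropy \cite{JHHH}; see also \cite{JP}. Here we ask for a scheme that works on every state of bounded algorithmic complexity.

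Bhojraj's measure $QK$ \cite{Bh}, introduced to study the random states of Nies and Scholz \cite{NS}, leads directly to this question. It describes a state by a nearby subspace, and charges for the program and for the dimension of that subspace. The proof of his counting condition shows that all states of complexity at most $m$ lie close to one subspace of dimension at most $2^m$. Parties who know this subspace can therefore compress to $m$ qubits. But the subspace can only be enumerated. A quantum encoder cannot simply wait for its input to appear in the enumeration, because the time at which it stops is the outcome of a measurement on the input.

We determine what this costs. Fix a small constant error, allow unlimited time, and allow no shared randomness or entanglement. Let the encoder and decoder have programs of lengths $a$ and $b$. These programs may contain arbitrary advice, but may not depend on the state being sent. For $m$ at least a constant times $\log n$, Theorem \ref{thm:main} shows that the optimal number of qubits is
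\begin{equation}\label{eq:R}
R(n,m,a,b):=
\begin{cases}
s & \text{if } a\geq m,\\
(n+s)/2 & \text{if } m-b\leq a<m,\\
n & \text{if } a+b<m,
\end{cases}
\end{equation}
where $s:=\min\{n,\max\{m,2m-b\}\}$, up to $O(\log n)$ changes in the parameters.

The two parties use advice in different ways. The encoder's advice matters only at the two thresholds $a=m-b$ and $a=m$. The decoder's advice is traded at a fixed rate: in the range $\max\{0,2m-n\}<b<m$, each bit saves one qubit if $a\geq m$, and half a qubit if $m-b\leq a<m$. The extreme cases give the following message lengths for fixed algorithms, with or without the halting problem $\emptyset'$ as an oracle.
\begin{equation}\label{eq:table}
\begin{array}{l|cc}
 & \text{decoder with }\emptyset' & \text{decoder without }\emptyset'\\ \hline
\text{encoder with }\emptyset' & m & \min\{2m,n\}\\
\text{encoder without }\emptyset' & (n+m)/2 & n
\end{array}
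\end{equation}
If only one party may have the oracle, it should be the encoder when $m<n/3$ and the decoder when $m>n/3$.

The closest earlier work is that of Hayden and Penington \cite{HP}, which extends work on quantum identification \cite{HW}. They showed that asymptotically $(n+m)/2$ qubits are necessary and sufficient when the decoder is told an arbitrary subspace of dimension $2^m$ and the encoder is told nothing. Their setting has no computability constraints. We show that the same rate is forced by the single enumerable subspace above, even when the encoder has all but $O(\log n)$ of the $m$ bits that determine it. The tension between halting and superposition goes back to Myers \cite{My}, and M\"uller \cite{Mu} used the orthogonality of halting spaces to count the programs of a quantum Turing machine. Our lower bounds turn this tension into message length. To our knowledge the trade-off \eqref{eq:R} is new.

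The paper is organized as follows.

Section \ref{sec:def} defines compression schemes and states the main theorem.

Section \ref{sec:lower} proves the lower bounds. They use only basis states $\ket{x}$ and states $(\ket{0^n}+\ket{x})/\sqrt2$, for strings $x$ of small complexity. Lemma \ref{lem:same} shows that a scheme must treat all such $x$ alike. Lemma \ref{lem:load} bounds from below the part of the message space needed to decode them, and Theorem \ref{thm:rounds} forces the decoder to spend that much space many times.

Section \ref{sec:upper} gives matching schemes. Lemma \ref{lem:code} is a one-shot form of the Hayden--Penington code for a noiseless channel. It needs no shared randomness, which their construction for a single block uses. Theorem \ref{thm:B} passes the missing advice to the decoder by superdense coding \cite{BW}, although the decoder cannot yet decode the entanglement that carries it.

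Section \ref{sec:cons} derives \eqref{eq:table} and explains why the results also hold for the qubit complexity of \cite{BDL,Mu}.

\section{Compression schemes and the main theorem}\label{sec:def}

Write $\Hs_n:=\mathbb{C}^{2^n}$, and $[\psi]:=\ket{\psi}\bra{\psi}$ for a vector $\psi$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ of a matrix are the operator, Hilbert--Schmidt and trace norms. Logarithms are to base 2, and $\mathbb{U}$ is the universal prefix-free machine.

\begin{defn}[\cite{Bh}]
Let $\tau$ be a density matrix on $\Hs_n$ and $0<\gamma<1$. Then $QK^{\gamma}(\tau)$ is the least value of $|p|+\log|F|$ such that $\mathbb{U}(p)$ is an orthonormal set $F\subseteq\Hs_n$ of algebraic vectors with $\sum_{v\in F}\bra{v}\tau\ket{v}>\gamma$.
\end{defn}

Fix a rational $\epsilon$ with $0<\epsilon\leq10^{-5}$. Implicit constants may depend on $\epsilon$ and $\mathbb{U}$.

An \emph{operation} is a completely positive, trace non-increasing linear map.

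\begin{defn}
An operation $\Lambda$ is \emph{algorithmic} if $\Lambda=\sum_{t\geq1}\Lambda_t$ for completely positive maps $\Lambda_t$ whose matrix entries are uniformly computable complex numbers. $K(\Lambda)$ is the least prefix-free complexity of an index for such a sequence; an index also specifies the input and output sizes. If $\Lambda$ is not algorithmic, $K(\Lambda):=\infty$.
\end{defn}

We write $\Lambda^{\leq t}:=\sum_{i\leq t}\Lambda_i$ and $\Lambda^{>t}:=\Lambda-\Lambda^{\leq t}$. The map $\Lambda_t$ gives the unnormalized output on the event that the algorithm halts at step $t$. So the definition covers classically controlled quantum algorithms with private randomness, intermediate measurements and unbounded running time. It also covers quantum Turing machines with computable amplitudes that are tested for halting after each step. An algorithm may fail to halt.

\begin{defn}
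An \emph{$(n,m,k)$-scheme} consists of an operation $\E$ from $n$ qubits to $k$ qubits and an operation $\D$ from $k$ qubits to $n$ qubits such that
\[\bra{\psi}\D(\E([\psi]))\ket{\psi}\geq1-9\epsilon\]
for every unit vector $\psi\in\Hs_n$ with $QK^{1-\epsilon}([\psi])\leq m$.
\end{defn}

The decoder receives the $k$ qubits and nothing else. In particular it does not see the encoder's running time.

The schemes we construct satisfy a stronger requirement. The \emph{entanglement fidelity} of an operation $\Lambda$ on a density matrix $\tau$ is $\bra{\psi}(\mathrm{id}\otimes\Lambda)([\psi])\ket{\psi}$, where $\psi$ purifies $\tau$.

\begin{thm}\label{thm:main}
There is a constant $c$ with the following property. Let $n\geq2$, $\lambda:=\lceil c\log n\rceil$, let $m$ be an integer with $\lambda\leq m\leq n$, and let $a,b\in\mathbb{N}\cup\{\infty\}$.
\begin{enumerate}
\item There is an $(n,m,k)$-scheme with $K(\E)\leq a+\lambda$, $K(\D)\leq b+\lambda$ and
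\[k\leq R(n,m,a,b)+\lambda.\]
It has entanglement fidelity at least $1-9\epsilon$ on every density matrix $\tau$ with $QK^{1-\epsilon}(\tau)\leq m$.
\item Every $(n,m,k)$-scheme with $K(\E)\leq a$ and $K(\D)\leq b$ satisfies
\[k\geq R(n,m-\lambda,a,b)-6.\]
If $a+b<m-\lambda$, then $k\geq n$.
\end{enumerate}
\end{thm}

In (2), the value $\infty$ allows an arbitrary operation, algorithmic or not.

The first part of the next lemma is the argument behind the counting condition \cite[Theorem 2.10]{Bh}.

\begin{lem}\label{lem:W}
Given $n$ and $m$, one can enumerate a finite orthonormal list $w_1,\dots,w_d$ of algebraic vectors in $\Hs_n$, with $d\leq2^m$, whose span $W$ has the following property. If an operation $\Lambda$ has entanglement fidelity at least $1-\epsilon$ on all density matrices supported on $W$, then it has entanglement fidelity at least $1-9\epsilon$ on all $\tau$ with $QK^{1-\epsilon}(\tau)\leq m$.
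\end{lem}

\begin{proof}
Enumerate the orthonormal sets $F=\mathbb{U}(p)\subseteq\Hs_n$ with $|p|+\log|F|\leq m$, and apply the Gram--Schmidt process to their elements. By Kraft's inequality, $d\leq\sum_p2^{m-|p|}\leq2^m$.

Let $QK^{1-\epsilon}(\tau)\leq m$ and let $\psi$ purify $\tau$. Project the $\Hs_n$ factor of $\psi$ onto $W$ and normalize, obtaining $\psi'$. Then $|\langle\psi|\psi'\rangle|^2>1-\epsilon$. Make $\Lambda$ trace preserving by adding an orthogonal output that signals failure. The sine distance $\sqrt{1-\text{fidelity}}$ is a metric that does not increase under channels \cite{GLN}. Consecutive terms of
\[[\psi],\quad[\psi'],\quad(\mathrm{id}\otimes\Lambda)([\psi']),\quad(\mathrm{id}\otimes\Lambda)([\psi])\]
are at distance at most $\sqrt\epsilon$. So the first and last are at distance at most $3\sqrt\epsilon$.
\end{proof}

The enumeration gives no signal when it is complete: the number $d$ is not computed from $n$ and $m$.

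\section{Lower bounds}\label{sec:lower}

In this section $(\E,\D)$ is an $(n,m,k)$-scheme with $K(\E)\leq a$ and $K(\D)\leq b$. We may assume $k\leq n$. Put
\[\Lambda:=\D\circ\E,\qquad m':=m-\lambda,\qquad u:=0^n.\]

There is a constant $c_0$ such that, for every $x\in\{0,1\}^n$, the state $\ket{x}$ and (if $x\neq u$) the state $(\ket{u}+\ket{x})/\sqrt2$ have $QK^{1-\epsilon}$ at most $K(x)+c_0$. Call $x$ \emph{simple} if $K(x)\leq m-c_0$. The strings constructed below all satisfy $K(x)\leq m'+O(\log n)$, with an implicit constant independent of $c$. We take $c$ large enough to make them simple. In particular, the set $X$ of the lexicographically first $2^{m'}$ strings of length $n$ consists of simple strings, and $u\in X$.

For completely positive maps, write $\Gamma\preceq\Lambda$ if $\Lambda-\Gamma$ is completely positive. Define
\[f_\Gamma(x):=\bra{x}\Gamma([x])\ket{x}^{1/2}.\]
Then $f_\Gamma(x)^2$ is additive in $\Gamma$, and $f_\Lambda(x)^2\geq0.9999$ for simple $x$. If $\E'\preceq\E$ and $\D'\preceq\D$, then $\D'\circ\E'\preceq\Lambda$. Since $\E'([x])\leq I$ and $\D'$ does not increase the trace,
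\begin{equation}\label{eq:basic}
f_{\D'\circ\E'}(x)^2\leq\bra{x}\D'(I)\ket{x},\qquad f_{\D'\circ\E'}(x)^2\leq\Tr\E'([x]).
\end{equation}
Note also that $\Tr\D(I)\leq2^k$.

Every search below is for a witness to a strict inequality between computable reals, so it terminates whenever a witness exists.

\subsection{Halting times carry no information}
The following is a form of the principle that information gain implies disturbance.

\begin{lem}\label{lem:same}
Let $\Gamma\preceq\Lambda$, and let $x$ and $y$ be simple. Then
\begin{enumerate}
\item $|f_\Gamma(x)-f_\Gamma(y)|\leq0.1$;
\item $\re\bra{x}\Gamma(\ket{x}\bra{y})\ket{y}\geq\frac12\big(f_\Gamma(x)^2+f_\Gamma(y)^2-0.01\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Obtain Kraus operators $(L_j)_j$ for $\Lambda$ by listing Kraus operators for $\Gamma$ and then for $\Lambda-\Gamma$. The map $V\psi:=\sum_jL_j\psi\otimes\ket{j}$ is a contraction. Put $\alpha(\psi):=(\bra{\psi}L_j\ket{\psi})_j$. If $\psi$ is a unit vector with $QK^{1-\epsilon}([\psi])\leq m$, then
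\begin{equation}\label{eq:alpha}
\|V\psi-\psi\otimes\alpha(\psi)\|^2=\|V\psi\|^2-\|\alpha(\psi)\|^2\leq9\epsilon\leq10^{-4}.
\end{equation}

Let $x\neq u$ be simple and put $\psi_\pm:=(\ket{u}\pm\ket{x})/\sqrt2$. By \eqref{eq:alpha} for $\psi_+$, the vector $(\bra{\psi_-}\otimes I)V\psi_+$ has norm at most $0.01$. By \eqref{eq:alpha} for $\ket{u}$ and $\ket{x}$, the same vector is within $0.01\sqrt2$ of $(\alpha(u)-\alpha(x))/2$. Hence $\|\alpha(u)-\alpha(x)\|\leq0.05$. It follows that $\|\alpha(x)-\alpha(y)\|\leq0.1$ for any two simple strings.

Let $\alpha_\Gamma$ consist of the coordinates of $\alpha$ that belong to $\Gamma$. Then
\[f_\Gamma(x)=\|\alpha_\Gamma(x)\|,\qquad\bra{x}\Gamma(\ket{x}\bra{y})\ket{y}=\langle\alpha_\Gamma(y)|\alpha_\Gamma(x)\rangle.\]
Both claims now follow from $\|\alpha_\Gamma(x)-\alpha_\Gamma(y)\|\leq0.1$.
\end{proof}

\begin{thm}\label{thm:none}
If $a+b<m'$, then $k\geq n$.
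\end{thm}

\begin{proof}
Suppose $k\leq n-1$. From indices for $\E$ and $\D$, find $t$ such that $\Gamma:=\D^{\leq t}\circ\E^{\leq t}$ has $f_\Gamma(u)>0.95$. By \eqref{eq:basic}, $\sum_xf_\Gamma(x)^2\leq2^{n-1}$, so we can find $x$ with $f_\Gamma(x)<0.8$. Then $K(x)\leq a+b+O(1)$, so $x$ is simple. This contradicts Lemma \ref{lem:same}(1).
\end{proof}

\subsection{The space used by the decoder}
For $\D'\preceq\D$, the number $\Tr\D'(I)$ measures how much of the message space is decoded by $\D'$. Define
\[\omega:=\begin{cases}2^{m'-1}&\text{if }a\geq m',\\2^{m'+n-k-3}&\text{if }a<m'.\end{cases}\]

\begin{lem}\label{lem:load}
If $\D'\preceq\D$ and $f_{\D'\circ\E}(x)\geq0.8$ for all simple $x$, then $\Tr\D'(I)\geq\omega$.
\end{lem}

\begin{proof}
Summing \eqref{eq:basic} over $X$ gives $\Tr\D'(I)\geq0.64\,|X|$. This settles the case $a\geq m'$.

Let $a<m'$. The idea is to find one simple string $y$ whose coherence with the strings of $X$ is spread thinly over the message space. Recovering that coherence then takes a large part of the space.

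We use the Schwarz inequality $\Theta(Z)^*\Theta(Z)\leq\Theta(Z^*Z)$, which holds for every completely positive $\Theta$ with $\Theta(I)\leq I$ \cite{Pa}. It applies to the adjoint of any operation.

From an index for $\E$, find $t$ with $\Tr\E^{\leq t}([u])>0.99$, and put $\E':=\E^{\leq t}$. By \eqref{eq:basic}, $f_{\D\circ\E^{>t}}(u)\leq0.1$. So $f_{\D\circ\E^{>t}}(x)\leq0.2$ for all simple $x$, by Lemma \ref{lem:same}(1). Therefore $\Gamma:=\D'\circ\E'$ satisfies
\begin{equation}\label{eq:gam}
f_\Gamma(x)^2\geq0.64-0.04=0.6\qquad\text{for all simple }x.
\end{equation}

Let $p,q$ range over $\{0,1\}^k$ and $y$ over $\{0,1\}^n$. For each $x$, the Schwarz inequality gives
\[\sum_y\big\|\E'(\ket{x}\bra{y})\big\|_2^2=\sum_{p,q}\big\|\E'^*(\ket{q}\bra{p})\ket{x}\big\|^2\leq\sum_{p,q}\bra{x}\E'^*([p])\ket{x}\leq2^k.\]
Averaging over $y$, we can find a string $y$ with
\begin{equation}\label{eq:y}
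\sum_{x\in X}\big\|\E'(\ket{x}\bra{y})\big\|_2^2<2|X|\,2^{k-n}.
\end{equation}
This search uses only $m'$ and the index for $\E$. So $K(y)\leq a+O(\log n)$, and $y$ is simple. By \eqref{eq:gam} and Lemma \ref{lem:same}(2),
\[\frac{|X|}2\leq\sum_{x\in X}\re\bra{x}\Gamma(\ket{x}\bra{y})\ket{y}=\sum_{x\in X}\re\Tr\big(\D'^*(\ket{y}\bra{x})\,\E'(\ket{x}\bra{y})\big).\]
The Schwarz inequality also gives
\[\big\|\D'^*(\ket{y}\bra{x})\big\|_2^2\leq\Tr\D'^*([x])=\bra{x}\D'(I)\ket{x}.\]
By Cauchy--Schwarz and \eqref{eq:y},
\[|X|^2/4\leq\Tr\D'(I)\cdot2|X|\,2^{k-n},\]
which is the claim.
\end{proof}

\begin{thm}\label{thm:rounds}
We have $2^k\geq\omega$. If $b<m'$ and $k\leq n-7$, then $2^k\geq2^{m'-b-1}\omega$.
\end{thm}

\begin{proof}
The first claim is Lemma \ref{lem:load} with $\D'=\D$.

For the second, we repeatedly name a string that the decoder has not yet covered. The decoder must then decode all simple strings again, in fresh space. Put $t_0:=0$. Given $t_{j-1}$, search for a string $y_j$ and then for a time $t_j>t_{j-1}$ such that
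\[\bra{y_j}\D^{\leq t_{j-1}}(I)\ket{y_j}<0.01,\qquad\Tr\big(\D^{\leq t_j}-\D^{\leq t_{j-1}}\big)(I)>\omega/2.\]
This procedure is partial computable from $\omega$ and an index for $\D$. We show by induction that $t_j$ is defined for all $j\leq2^{m'-b}$.

Suppose that $t:=t_{j-1}$ is defined. The string $y_j$ exists because $\Tr\D(I)\leq2^{n-7}$. It satisfies
\[K(y_j)\leq b+\log j+O(\log n)\leq m'+O(\log n),\]
so it is simple. By \eqref{eq:basic}, $f_{\D^{\leq t}\circ\E}(y_j)<0.1$. By Lemma \ref{lem:same}(1), $f_{\D^{\leq t}\circ\E}(x)\leq0.2$ for every simple $x$, and hence $f_{\D^{>t}\circ\E}(x)\geq0.8$. Lemma \ref{lem:load} gives $\Tr\D^{>t}(I)\geq\omega$. So $t_j$ exists.

Summing over $j$ gives $2^k\geq\Tr\D(I)\geq2^{m'-b}\,\omega/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Theorem \ref{thm:none} covers $a+b<m'$. If $k\geq n-6$ the remaining claim is trivial, since $R\leq n$. Otherwise Theorem \ref{thm:rounds} gives
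\[\begin{aligned}
k&\geq\max\{m',2m'-b\}-2&&\text{if }a\geq m',\\
2k&\geq n+\max\{m',2m'-b\}-4&&\text{if }a<m'.
\end{aligned}\]
In both cases the required bound follows.
\end{proof}

\section{Matching schemes}\label{sec:upper}

Let $w_1,\dots,w_d$ and $W$ be as in Lemma \ref{lem:W}. We have $d\geq1$ because $m\geq\lambda$. Let $W_t$ be the span of $w_1,\dots,w_t$. Call a pair $(\E,\D)$ \emph{good} if $\D\circ\E$ has entanglement fidelity at least $1-\epsilon$ on every density matrix supported on $W$. By Lemma \ref{lem:W}, it suffices to construct good pairs.

Fix an integer $\ell$ with $0\leq\ell\leq m$. Split $\{1,\dots,2^m\}$ into consecutive blocks of length $2^\ell$. The decoder's advice will always be the number of the block containing $d$, which takes $m-\ell$ bits. So the decoder lacks $\ell$ bits of $d$.

\subsection{An encoder that knows the subspace}

\begin{thm}\label{thm:A}
There is a good pair with $k=m+\ell$, $K(\E)\leq m+O(\log n)$ and $K(\D)\leq m-\ell+O(\log n)$.
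\end{thm}

\begin{proof}
The encoder's advice is $d$. It computes $w_1,\dots,w_d$ and applies the partial isometry that sends $w_i$ to the $i$th basis vector of $\Hs_m$. It appends the position of $d$ in its block. The decoder reads this position, recovers $d$, computes the same vectors, and applies the adjoint partial isometry. States supported on $W$ are returned exactly.
\end{proof}

\subsection{One code for all subspaces}
Let $\Phi_g:=2^{-g/2}\sum_i\ket{i}\ket{i}\in\Hs_g\otimes\Hs_g$. The next lemma says that $g$ qubits of a suitable encoding are not needed to recover any subspace of dimension $2^m$. Those qubits end up maximally entangled with the decoder.

\begin{lem}\label{lem:code}
For every rational $\eta\in(0,1)$ there is an integer $C$ with the following property. Suppose that $m\leq n$, $k_0\geq m+g+C$ and $k_0+g\geq n+C$. Then there is an isometry $T:\Hs_n\to\Hs_{k_0}\otimes\Hs_g$ such that, for every subspace $V\subseteq\Hs_n$ of dimension at most $2^m$, some contraction $J:\Hs_{k_0}\to\Hs_n\otimes\Hs_g$ satisfies
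\begin{equation}\label{eq:code}
\|(J\otimes I)T\psi-\psi\otimes\Phi_g\|\leq\eta\|\psi\|\qquad\text{for all }\psi\in V.
\end{equation}
Such a $T$ with algebraic entries can be computed from the parameters. Such a $J$ with algebraic entries can be computed from $T$ and an algebraic basis of $V$.
\end{lem}

\begin{proof}
We first treat maximally mixed states on subspaces, by concentration of measure. We then pass to arbitrary states by comparing singular values.

Put $N:=2^n$, $B:=2^{k_0}$, $Q:=2^g$ and $\kappa:=\eta^2/4$. Choose $\theta>0$ with $9\theta^2\leq\kappa^3$. Write $T=\sum_iT_i\otimes\ket{i}$, and define $\widehat T:\Hs_n\otimes\Hs_g\to\Hs_{k_0}$ by
\[\widehat T(v\otimes\ket{i}):=\sqrt Q\,T_iv.\]
For $r\leq2^m$ and an isometry $\iota:\mathbb{C}^r\to\Hs_n$, let $s_1,\dots,s_{rQ}$ be the singular values of $\widehat T(\iota\otimes I)$. Note that $\sum_js_j^2=rQ$. Set
\[\Delta(T,\iota):=\Big(\frac1{rQ}\sum_j(s_j-1)^2\Big)^{1/2}.\]
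The ordered vector of singular values is a 1-Lipschitz function of a matrix in the Hilbert--Schmidt norm \cite{Bha}. Hence
\begin{equation}\label{eq:lip}
|\Delta(T,\iota)-\Delta(T',\iota')|\leq r^{-1/2}\|T\iota-T'\iota'\|_2.
\end{equation}

\emph{Step 1: some $T$ has $\Delta(T,\iota)\leq3\theta$ for all $r$ and $\iota$.} Let $T$ consist of the first $N$ columns of a Haar random unitary of size $BQ$, and fix $\iota$. Let $\rho_1,\dots,\rho_r$ be the reduced states on $\Hs_{k_0}$ of the columns of $T\iota$. Then $\sum_js_j^4=Q^2\sum_{i,i'}\Tr\rho_i\rho_{i'}$. The standard formula for the purity of a random vector gives
\[\mathbb{E}\Tr\rho_i^2=\frac{B+Q}{BQ+1}\leq\frac1Q+\frac1B.\]
For $i'\neq i$, given column $i$, column $i'$ is uniform in its orthogonal complement. So
\[\mathbb{E}\Tr\rho_i\rho_{i'}=\frac{Q-\mathbb{E}\Tr\rho_i^2}{BQ-1}\leq\frac1B.\]
Thus $\mathbb{E}\sum_js_j^4\leq rQ+r^2Q^2/B$. Since $|s_j-1|\leq|s_j^2-1|$, we get $\mathbb{E}\Delta^2\leq rQ/B\leq2^{-C}$. For large $C$, therefore, $\mathbb{E}\Delta\leq\theta$.

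A function of a Haar unitary of size $D$ that is $L$-Lipschitz in the Hilbert--Schmidt norm exceeds its mean by $\theta$ with probability at most $\exp(-D\theta^2/12L^2)$ \cite[Corollary 17]{MM}. By \eqref{eq:lip},
\[\Pr[\Delta(T,\iota)>2\theta]\leq\exp(-2^CNr\theta^2/12).\]
The isometries $\mathbb{C}^r\to\Hs_n$ have a $\theta$-net in the operator norm with at most $(3/\theta)^{2Nr}$ elements. For large $C$, depending only on $\theta$, a union bound over these nets and over $r$ has total less than 1. So some $T$ has $\Delta\leq2\theta$ on all the nets, and $\Delta\leq3\theta$ everywhere by \eqref{eq:lip}.

Fix this $T$. By Markov's inequality, for every $\iota$ at least $(1-\kappa)rQ$ of the $s_j$ are at least $1-\kappa$.

\emph{Step 2: arbitrary states.} Let $\rho$ be a density matrix supported on $V$, and put $Z:=\widehat T(\rho\otimes I)$. For $y>0$, let $P_y$ be the spectral projection of $\rho$ for the eigenvalues above $y$, and let $r(y)$ be its rank. Since $\rho^2\geq y^2P_y$,
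\[ZZ^*\geq y^2\,\widehat T(P_y\otimes I)\widehat T^*.\]
By Step 1, $Z$ has at least $(1-\kappa)r(y)Q$ singular values that are at least $(1-\kappa)y$. Integrating over $y$,
\[\|Z\|_1\geq(1-\kappa)^2Q\int_0^\infty r(y)\,dy\geq(1-2\kappa)Q.\]

\emph{Step 3: the decoder.} By duality, for each $\rho$ supported on $V$ there is a contraction $J$ with
\[Q^{-1}\re\Tr\big(J\widehat T(\rho\otimes I)\big)\geq1-2\kappa.\]
The left side is bilinear in $J$ and $\rho$, and both range over compact convex sets. By the minimax theorem, one $J$ works for all $\rho$. For $\rho=[\psi]$ the left side equals $\re\bra{\psi\otimes\Phi_g}(J\otimes I)T\ket{\psi}$. So the squared distance in \eqref{eq:code} is at most $4\kappa=\eta^2$ for unit vectors $\psi$.

Finally, the required properties of $T$ and $J$ are first-order statements about the real field with algebraic parameters. By Tarski's theorem they are decidable, and they have algebraic solutions whenever they have real ones. These can be found by search.
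\end{proof}

\subsection{An encoder with little advice}
We need the following version of Sen's union bound \cite{Sen}.

\begin{lem}\label{lem:union}
Let $0\leq G_i\leq I$ and $A_i:=(I-G_i)^{1/2}$ for $i=1,\dots,p$. For every vector $\xi$,
\[\|\xi-A_p\cdots A_1\xi\|^2\leq\sum_i\bra{\xi}G_i\ket{\xi}.\]
\end{lem}

\begin{proof}
Let $A=(I-G)^{1/2}$. The row operator $\big((I-A)^{1/2},A^{1/2}\big)$ has norm 1, and $I-A\leq G$. So for any $\zeta$,
\[\|\xi-A\zeta\|^2=\|(I-A)\xi+A(\xi-\zeta)\|^2\leq\bra{\xi}G\ket{\xi}+\|\xi-\zeta\|^2.\]
The claim follows by induction.
\end{proof}

\begin{thm}\label{thm:B}
If $m+\ell\leq n-2$, there is a good pair with
\[k\leq\frac{n+m+\ell}2+O(\log n),\]
$K(\E)\leq\ell+O(\log n)$ and $K(\D)\leq m-\ell+O(\log n)$.
\end{thm}

\begin{proof}
The idea is as follows. Each candidate $t$ for $d$ gets a label of about $\ell$ bits, and the encoder's advice is the label of $d$. The encoder writes this label by superdense coding on about $\ell/2$ of the qubits that Lemma \ref{lem:code} would let it discard. The decoder cannot read the label without knowing $W$. Instead, each time a candidate $W_t$ appears, it tests whether decoding for $W_t$ reveals the label of $t$. We choose the labels online so that the sum of all these tests has norm $O(n)$. A short fingerprint then removes almost all wrong tests, much as fingerprints prune lists in \cite{BZ}.

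\emph{Parameters.} Put $\eta:=\epsilon/4$ and take $C$ from Lemma \ref{lem:code}. Let
\[g:=\lfloor(n-m)/2\rfloor,\qquad k_0:=n-g+C,\qquad h:=\lceil(\ell+1)/2\rceil.\]
Then $h\leq g$, and Lemma \ref{lem:code} applies. Let $T$ be its isometry, and let $J_t$ be the contraction computed for $W_t$.

Name the registers so that $T$ maps $A$ to $BE_1E_2$ and $J_t$ maps $B$ to $AE_1'E_2'$. Here $E_1$ and $E_1'$ have $h$ qubits, while $E_2$ and $E_2'$ have $g-h$ qubits. Thus $\Phi_g$ is the product of $\Phi_h$ on $E_1'E_1$ and $\Phi_{g-h}$ on $E_2'E_2$.

Let $\sigma_z$, for $z\in\{0,1\}^{2h}$, be the Pauli operators on $E_1$. Define contractions from $BE_1$ to $AE_2'$, and their effects, by
\[Y_{t,z}:=(\bra{\Phi_h}\otimes I)(J_t\otimes\sigma_z^*),\qquad G_{t,z}:=Y_{t,z}^*Y_{t,z}.\]
The vectors $(I\otimes\sigma_z)\Phi_h$ form an orthonormal basis. Hence
\begin{equation}\label{eq:bell}
\sum_zG_{t,z}=J_t^*J_t\otimes I\leq I.
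\end{equation}

\emph{Labels.} We use the matrix exponential potential of Ahlswede and Winter \cite{AW}, in the derandomized manner of Wigderson and Xiao \cite{WX}. Start with $S:=0$. Go through the numbers $t$ in the block containing $d$, in increasing order, as the vectors $w_t$ appear. At $t$, search for a label $z$ not used before such that
\begin{equation}\label{eq:pot}
\Tr\exp(S+G_{t,z})<(1+2^{1-\ell})\Tr\exp(S).
\end{equation}
Call it $z_t$. Put $Y_t:=Y_{t,z_t}$ and $G_t:=G_{t,z_t}$, and add $G_t$ to $S$.

Such a label exists. Since $4^h\geq2^{\ell+1}$, at least $2^\ell$ labels are unused. By \eqref{eq:bell}, one of them has $\Tr(\exp(S)G_{t,z})\leq2^{-\ell}\Tr\exp(S)$. Now \eqref{eq:pot} follows from the Golden--Thompson inequality $\Tr\exp(S+G)\leq\Tr(\exp(S)\exp(G))$ \cite{Bha} and the bound $\exp(G)\leq I+1.8\,G$ for $0\leq G\leq I$.

There are at most $2^\ell$ steps, and the last is $t=d$. So the final $S$ satisfies $\Tr\exp(S)\leq2^{k_0+h}\exp(2)$. As $k_0+h\leq n+C$, this gives
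\begin{equation}\label{eq:norm}
\Big\|\sum_tG_t\Big\|\leq n+C+2.
\end{equation}

\emph{Fingerprints.} Let $q$ be least with $2^q\geq n(n+C+2)/\eta^2$, so that $q=O(\log n)$. Regard a label $z$ as a polynomial over $\mathbb{F}_{2^q}$ with coefficients $0$ and $1$ and degree less than $2h\leq n$. Two different labels agree at a uniformly random $r\in\mathbb{F}_{2^q}$ with probability at most $n2^{-q}$.

\emph{The encoder.} Its advice is $z_d$, which has at most $\ell+2$ bits. It applies $T$, applies $\sigma_{z_d}$ to $E_1$, and discards $E_2$. It picks a uniform $r$ and sends $B$, $E_1$ and the pair $(r,z_d(r))$. The message has $k_0+h+2q$ qubits, as required.

\emph{The decoder.} It reads the pair $(r,v)$, and computes the labels $z_t$ for its block as the vectors $w_t$ appear. Whenever $z_t(r)=v$, it measures $BE_1$ with the Kraus operators $Y_t$ and $(I-G_t)^{1/2}$. On the first outcome it discards $E_2'$, outputs $A$ and halts. On the second it continues. This is an algorithmic operation, specified by the block number and $O(\log n)$ further bits.

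\emph{Fidelity.} Let $\psi$ purify a density matrix supported on $W$, and put $\xi:=\sigma_{z_d}T\psi$. The bound \eqref{eq:code} is an operator norm bound on $W=W_d$, so it still holds in the presence of a reference system. Hence
\[\|Y_d\xi-\psi\otimes\Phi_{g-h}\|\leq\eta.\]
For given $r$, let $\xi_r$ be the unnormalized vector obtained from $\xi$ when all the measurements with $t<d$ give the second outcome. Put $\beta_r:=\|\xi-\xi_r\|$. The labels are distinct, so Lemma \ref{lem:union} and \eqref{eq:norm} give
\[\mathbb{E}_r\,\beta_r^2\leq n2^{-q}\sum_{t<d}\bra{\xi}G_t\ket{\xi}\leq\eta^2.\]
The measurement for $t=d$ is always performed if the decoder has not halted earlier. The branch on which it halts there has vector $Y_d\xi_r$, which is within $\eta+\beta_r$ of $\psi\otimes\Phi_{g-h}$. This branch alone contributes at least
\[\mathbb{E}_r\,\big|\langle\psi\otimes\Phi_{g-h}|Y_d\xi_r\rangle\big|^2\geq\mathbb{E}_r\big(1-2\eta-2\beta_r\big)\geq1-4\eta=1-\epsilon\]
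to the entanglement fidelity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Take $\ell:=\max\{0,m-b\}$. Then $m-\ell\leq b$ and $s=\min\{n,m+\ell\}$. If $a+b<m$ or $m+\ell>n-2$, then $R\geq n-1$, and we send all $n$ qubits unchanged. Otherwise use Theorem \ref{thm:A} when $a\geq m$, and Theorem \ref{thm:B} when $a<m$. In the latter case $a\geq\ell$, so the encoder's advice is short enough. Lemma \ref{lem:W} completes the proof, for $c$ large enough.
\end{proof}

\section{Oracles and other notions of complexity}\label{sec:cons}

\subsection{Fixed algorithms}

\begin{cor}\label{cor:table}
Let the encoder and decoder be fixed algorithms that receive $n$, $m$ and $k$ as classical input, each with or without the oracle $\emptyset'$. The message lengths in \eqref{eq:table} are achievable up to $O(\log n)$. Conversely, for any such algorithms there is a constant $c'$ such that, if they form an $(n,m,k)$-scheme with $n\geq2$ and $c'\log n\leq m\leq n$, then $k$ is at least the corresponding entry minus $c'\log n$.
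\end{cor}

\begin{proof}
The oracle computes $d$. If the encoder has it, use Theorem \ref{thm:A}, with $\ell=0$ if the decoder has it too and $\ell=m$ if not. If only the decoder has it, no label is needed. The encoder applies the isometry $T$ from the proof of Theorem \ref{thm:B} and discards $g$ qubits; the decoder applies $J_d$ and discards $g$ qubits. By \eqref{eq:code} this pair is good. In every case one may instead send $n$ qubits.

For the converse, an algorithm without the oracle gives an operation of complexity $O(\log n)$ when $k\leq n$. Apply Theorem \ref{thm:main}(2), with the bound $\infty$ for each party that has the oracle.
\end{proof}

When only the decoder has the oracle, the scheme just described uses $(n+m)/2+O(1)$ qubits. It applies to mixed states, and so to the initial segments $\rho_n$ of an infinite qubit sequence in the sense of \cite{NS}. A promised deficiency $n-QK^{1-\epsilon}(\rho_n)\geq r$ thus lets a computable encoder save $r/2-O(1)$ qubits.

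\subsection{Qubit programs}
Our proofs use only two facts about $QK$. The upper bounds use an enumerable subspace of dimension at most $2^m$ that is close to all states of complexity at most $m$. The lower bounds use that $\ket{x}$ and $(\ket{0^n}+\ket{x})/\sqrt2$ have complexity at most $K(x)+O(1)$. The next lemma supplies the first fact for complexity measures based on qubit programs.

\begin{lem}\label{lem:qc}
Let $\mathcal{M}$ be an algorithmic operation from $m$ qubits to $n$ qubits, and let $\gamma\in(0,1/3)$ be rational. From $\gamma$ and an index for $\mathcal{M}$, one can enumerate an orthonormal algebraic basis of a subspace $V$ of dimension at most $2^m/\gamma^2$ with the following property. If $\psi$ is a unit vector and $\bra{\psi}\mathcal{M}(\tau)\ket{\psi}\geq1-\gamma$ for some density matrix $\tau$, then the projection of $\psi$ onto $V$ has squared norm greater than $1-3\gamma$.
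\end{lem}

\begin{proof}
Repeatedly search for an algebraic unit vector $v$, orthogonal to those already listed, with $\bra{v}\mathcal{M}(I)\ket{v}>\gamma^2$, and list it. Since $\Tr\mathcal{M}(I)\leq2^m$, at most $2^m/\gamma^2$ vectors are listed. By density, $\bra{v}\mathcal{M}(I)\ket{v}\leq\gamma^2$ for every unit vector $v\in V^\perp$.

Let $\psi_1$ be the projection of $\psi$ onto $V$. We have $\mathcal{M}(\tau)\leq I$ and $\mathcal{M}(\tau)\leq\mathcal{M}(I)$, so
\[\sqrt{1-\gamma}\leq\|\mathcal{M}(\tau)^{1/2}\psi\|\leq\|\psi_1\|+\gamma.\]
Hence $\|\psi_1\|^2>1-3\gamma$.
\end{proof}

\begin{remark}
Let $QC^{\gamma}$ be the qubit complexity of Berthiaume, van Dam and Laplante with error $\gamma$ in trace distance, as defined in \cite{Mu}. Run the universal machine on programs of at most $m$ qubits, test for halting after each step, and keep the outputs of length $n$. This is an algorithmic operation on $m+1$ qubits, so Lemma \ref{lem:qc} gives the first fact, with $m+O(1)$ in place of $m$. For the second, a machine can compute $x$ from a shortest classical program and then prepare either state with Hadamard and controlled-not gates; the invariance theorem of \cite{Mu} transfers this to the universal machine. So Theorem \ref{thm:main} and Corollary \ref{cor:table} also hold, for pure states, with $QC^{\epsilon/3}$ in place of $QK^{1-\epsilon}$.
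\end{remark}

\section{Conclusion}

For small constant error, we have found to logarithmic precision how far an unknown state of bounded $QK$ can be compressed, for every pair of program lengths. Up to this precision, a complexity bound $m$ that is well below $n$ is an attainable message length only when both parties hold about $m$ bits of advice. An encoder with less advice recovers at most half of the deficiency $n-m$. If the two programs together are shorter than $m-O(\log n)$, nothing can be saved.

We have not considered time bounds, shared entanglement or large error. It would be interesting to know how \eqref{eq:R} changes under each of these. Another question concerns infinite qubit sequences. Our schemes treat each initial segment separately, and we do not know which rates are attainable by an encoder that must process the qubits as they arrive.

\end{document}
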